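\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HK}{\mathscr{H}_{K}}
\newcommand{\HL}{\mathscr{H}_{L}}
\newcommand{\DK}{\mathscr{D}_{K}}
\newcommand{\G}{\mathscr{G}_{f}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Kernels, graphs, and closability for feedforward layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Jorgensen, Song and Tian relates the kernel functions of a
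feedforward layer to the adjoint and the closability of an induced
operator. It consists of four implications. We derive three of them,
for arbitrary maps, from a single identity. The fourth is false, even
for a $1$-Lipschitz map and the Brownian motion kernel. We give two
corrected forms of it, and determine the target kernels for which it
holds as stated.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K$ and $L$ be positive definite (p.d.) kernels on sets $X$ and
$Y$, with reproducing kernel Hilbert spaces (RKHSs) $\HK$ and $\HL$.
Jorgensen, Song and Tian \cite{JST} model a network layer $f:X\to Y$ by
a linear operator $T_f$ and a family of functions $F_{f,y}$ on $X$:
\[
T_f(K_x)=L_{f(x)},\qquad F_{f,y}(x)=L(f(x),y).
\]
Their main result, \cite[Theorem 2.6]{JST}, makes the following
assertions when $f$ is Lipschitz for the metrics induced by the kernels.
\begin{itemize}
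\item[(A)] For each $y\in Y$, $F_{f,y}\in\HK$ if and only if
$L_y\in\dom(T_f^*)$.
\item[(B)] If $F_{f,y}\in\HK$ for all $y\in Y$, then $T_f$ is closable.
\item[(C)] If $T_f$ is closable, then $F_{f,y}\in\HK$ for all $y\in Y$.
\end{itemize}
A version without the Lipschitz condition is \cite[Theorem 2.8]{JST}.
All our references to \cite{JST} concern the arXiv text of January 2023.

The theorem cannot be proved in full, because (C) is false
(Theorem~\ref{thm:counter}). The argument in \cite[Section 2.3]{JST}
addresses only the direction (B). We prove (A) and (B) with no
hypothesis on $f$ (Theorem~\ref{thm:main}), and repair the equivalence
(B)--(C) in two ways (Corollary~\ref{cor:fix}). For a fixed $L$, we show
that (C) holds for all $K$ and all Lipschitz $f$ exactly when $\HL$ is
finite dimensional (Theorem~\ref{thm:sharp}).

The closest earlier results are those of Stochel and Stochel
\cite[Theorem 4.2]{SS}, and of Ikeda, Ishikawa and Schlosser
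\cite[Lemma IV.6 and Theorem IV.8(6)]{IIS}. For self-maps, both
identify $T_f^*$ with the composition operator, and show that $T_f$ is
closable exactly when that operator is densely defined. So in
Section~\ref{sec:main} our contribution is a shorter proof of essentially
known statements. The device of taking the orthogonal complement of a
graph is von Neumann's \cite{vN}. Its use for possibly multivalued
operators goes back to Arens \cite{Are}; see also
\cite[Section 2.2]{HSS}. We know of no earlier source for
Theorems~\ref{thm:counter} and~\ref{thm:sharp}.

\section{Network layers and reproducing kernel Hilbert spaces}
\label{sec:main}

We work with the graph of $T_f$. It is spanned by explicit vectors, and
it is available before $T_f$ is known to be well defined.

\medskip
\textbf{Conventions.} As in \cite{JST}, scalars are real. Kernels are
symmetric and their Gram matrices may be singular. Write
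$K_x=K(\cdot,x)$ and $\DK=\spn\{K_x:x\in X\}$. The space $\HK$ is the
unique Hilbert space of functions on $X$ which contains every $K_x$ and
satisfies
\begin{equation}\label{eq:rep}
g(x)=\langle g,K_x\rangle_{\HK},\qquad g\in\HK,\ x\in X;
\end{equation}
see \cite{Aro}. By \eqref{eq:rep}, $\DK$ is dense in $\HK$. The same
notation applies to $L$. In particular, $F_{f,y}=L_y\circ f$.

\medskip
\textbf{Induced metrics.} Following \cite{JST}, put
$d_K(x,x')=\|K_x-K_{x'}\|_{\HK}^2$, and call $f$ \emph{Lipschitz} with
constant $c_f$ if $d_L(f(x),f(x'))\le c_f\,d_K(x,x')$ for all
$x,x'\in X$. This condition is not used in the present section.

\subsection{The graph of $T_f$}

For any map $f:X\to Y$, set
\[
\G=\spn\{(K_x,L_{f(x)}):x\in X\}\subset\HK\oplus\HL .
\]
The usual definitions read as follows.
\begin{itemize}
\item $T_f$ is \emph{well defined} on $\DK$ if $\G$ is the graph of an
operator, that is, if $\varphi$ determines $h$ for $(\varphi,h)\in\G$.
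\item $T_f$ is \emph{closable} if the closure $\overline{\G}$ is the
graph of an operator, denoted $\overline{T_f}$. In that case $T_f$ is
also well defined.
\item $\psi\in\dom(T_f^*)$ and $T_f^*\psi=g$ if
$\langle h,\psi\rangle_{\HL}=\langle\varphi,g\rangle_{\HK}$ for all
$(\varphi,h)\in\G$, that is, if $(g,-\psi)\perp\G$.
\end{itemize}
For well defined $T_f$, the Riesz representation theorem says that such
a $g$ exists exactly when
$\varphi\mapsto\langle T_f\varphi,\psi\rangle_{\HL}$ is bounded on
$\DK$. This is the wording of the definition in \cite{JST}.

\begin{thm}\label{thm:main}
Let $K$ and $L$ be p.d. kernels on $X$ and $Y$, and let $f:X\to Y$ be
any map.
\begin{enumerate}
\item A function $\psi\in\HL$ lies in $\dom(T_f^*)$ if and only if
$\psi\circ f\in\HK$, and then $T_f^*\psi=\psi\circ f$. The case
$\psi=L_y$ is \textup{(A)}.
\item If $F_{f,y}\in\HK$ for all $y\in Y$, then $T_f$ is well defined
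and closable. Thus \textup{(B)} holds.
\end{enumerate}
\end{thm}

\begin{proof}
For $g\in\HK$, $\psi\in\HL$ and $x\in X$, the reproducing property gives
\[
\big\langle (g,-\psi),(K_x,L_{f(x)})\big\rangle=g(x)-\psi(f(x)).
\]
A set, its span and its closed span have the same orthogonal
complement, so
\begin{equation}\label{eq:key}
(g,-\psi)\perp\G\iff(g,-\psi)\perp\overline{\G}\iff g=\psi\circ f .
\end{equation}
This is (1). For (2), take $\psi=L_y$ and $g=F_{f,y}$ in \eqref{eq:key}.
Every $(\varphi,h)\in\overline{\G}$ then satisfies
\begin{equation}\label{eq:closure}
h(y)=\langle\varphi,F_{f,y}\rangle_{\HK},\qquad y\in Y,
\end{equation}
so $\varphi$ determines $h$.
\end{proof}

\textbf{Comparison with earlier proofs.} The argument in \cite{JST} uses
the Gram matrix test for membership in $\HK$, estimates on finite sums,
and the theorem that an operator with densely defined adjoint is
closable. In \cite{IIS}, the kernel functions are assumed linearly
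independent so that $T_f$ exists, and the two inclusions in (1) are
checked separately. Both \cite{IIS} and \cite{SS} get closability by
forming the adjoint of the composition operator, which is a closed
extension of $T_f$. To deduce (B) from them, one also uses the density of
$\spn\{L_y\}$.

The proofs in \cite{IIS,SS} are already short, and the saving over them
is correspondingly modest. The proof above makes one computation. It
uses no estimate, no density argument, no second adjoint and no theorem
on unbounded operators. Formula \eqref{eq:closure} shows at once that
$T_f$ exists, that it is closable, and what the values of
$\overline{T_f}$ are.

\subsection{Closability and pointwise continuity}

The two conditions in (B) are not equivalent, but each has an exact
counterpart.

\begin{cor}\label{cor:fix}
Let $f:X\to Y$ be any map.
\begin{enumerate}
\item $T_f$ is closable if and only if
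$\{\psi\in\HL:\psi\circ f\in\HK\}$ is dense in $\HL$.
\item $F_{f,y}\in\HK$ for all $y\in Y$ if and only if $T_f$ is well
defined and $T_f\varphi_n\to0$ pointwise on $Y$ whenever
$\varphi_n\in\DK$ and $\|\varphi_n\|_{\HK}\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Since $\overline{\G}=\G^{\perp\perp}$, \eqref{eq:key} shows that
$(0,h)\in\overline{\G}$ exactly when $h$ is orthogonal to every $\psi$
with $\psi\circ f\in\HK$. Closability says that $h=0$ is the only such
vector, and so does density.

(2) Either condition implies that $T_f$ is well defined, the first by
Theorem~\ref{thm:main}(2). Since
$(T_f\varphi)(y)=\langle T_f\varphi,L_y\rangle_{\HL}$, the convergence
condition says that $L_y\in\dom(T_f^*)$ for every $y$. Now apply
Theorem~\ref{thm:main}(1).
\end{proof}

\begin{rem}
Closability constrains only those sequences $\varphi_n\to0$ for which
$T_f\varphi_n$ converges in norm, while the condition in (2) constrains
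all of them. This is the gap in (C). If one assumes that $T_f$ is
bounded, both conditions hold and (C) is true. That assumption is not
made in \cite{JST}, where unbounded $T_f$ are expressly allowed.
\end{rem}

\section{Activation functions from the Brownian motion kernel}

We now test (C) on the principal example of \cite{JST}. Let
$X=Y=[0,\infty)$ and $K(x,y)=L(x,y)=x\wedge y$. The functions
\[
g(x)=\int_0^x u(t)\,dt,\qquad u\in L^2(0,\infty),
\]
form a Hilbert space with norm $\|g'\|_{L^2}$. It satisfies
\eqref{eq:rep} because $K_x'=\chi_{[0,x]}$, so it is $\HK$. Also
$d_K(x,x')=|x-x'|$, so ``Lipschitz'' has its ordinary meaning.

\begin{thm}\label{thm:counter}
For these kernels, let
\[
f(x)=\dist\big(x,\{\sqrt n:n=0,1,2,\dots\}\big).
\]
Then $f$ is Lipschitz with constant $1$, and $T_f$ is well defined and
closable, but $F_{f,y}\notin\HK$ for every $y>0$. Hence \textup{(C)} is
false.
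\end{thm}

\begin{proof}
The graph of $f$ is a row of tents with slopes $\pm1$ and heights
$(\sqrt{n+1}-\sqrt n)/2$. So $f$ is $1$-Lipschitz, $f(0)=0$, $|f'|=1$
almost everywhere, and $f(x)\to0$ as $x\to\infty$.

Fix $y>0$. The function $F_{f,y}=f\wedge y$ equals $f$ on a half-line.
Its derivative is therefore not in $L^2$, and $F_{f,y}\notin\HK$.

On the other hand, for $0<\varepsilon<y$ the function
\[
(K_y-K_\varepsilon)\circ f=f\wedge y-f\wedge\varepsilon
\]
is Lipschitz and vanishes wherever $f\le\varepsilon$. Thus it vanishes
at $0$ and outside a bounded interval, and so it lies in $\HK$. As
$\varepsilon\to0$ we have $K_y-K_\varepsilon\to K_y$, since
$\|K_\varepsilon\|_{\HK}^2=\varepsilon$. The closure of
$\{\psi\in\HK:\psi\circ f\in\HK\}$ therefore contains $\DK$, and equals
$\HK$. By Corollary~\ref{cor:fix}(1), $T_f$ is closable.
\end{proof}

The differences $K_y-K_\varepsilon$ are the dipole activation functions
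of \cite[Remark 2.4]{JST}.

\begin{rem}
Without the Lipschitz condition, and over $\mathbb{C}$, the failure of
(C) can already be read off from \cite[Section 12]{SS}. It is observed
there that polynomial symbols give densely defined composition operators
in the Segal--Bargmann space. For $f(z)=z^3$ and $w\ne0$, the composed
kernel function $e^{\bar wz^3}$ grows too fast to lie in that space.
But this $f$ is not Lipschitz, since $d_K(z,0)=e^{|z|^2}-1$.
\end{rem}

Three further examples delimit the statements of \cite{JST}.

\begin{example}
The last sentence of \cite[Theorem 2.8]{JST} can be read literally as
saying that the equivalence (A) holds for all $y$ exactly when $T_f$ is
closable. Since (A) always holds, every $T_f$ would then be closable.
This reading fails too. Take $f(x)=\dist(x,\mathbb{Z})$. Then $T_f$ is
well defined, because $K_0=K_{f(0)}=0$ and the $K_x$ with $x>0$ are
linearly independent. If $\psi\circ f\in\HK$, its derivative is periodic
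and square integrable, so $\psi\circ f=0$ and $\psi(1/2)=0$. Thus
$K_{1/2}\perp\dom(T_f^*)$, and $T_f$ is not closable.
\end{example}

\begin{example}
For $K=L$, \cite[Theorem 2.11]{JST} asserts that the hypothesis of (B)
makes $\overline{T_f}$ normal. The conclusion of (B) cannot be
strengthened in this way. For $f(x)=\max(x-1,0)$, the operator
$T_f^*\psi=\psi\circ f$ is defined on all of $\HK$ and shifts $\psi'$
one unit to the right. It is an isometry which is not onto. Hence
neither it nor its adjoint $\overline{T_f}$ is normal.
\end{example}

\begin{example}
If $X$ is replaced by $[0,1]$, with the same kernels, then (C) holds for
every Lipschitz $f$. Indeed, $(0,L_{f(0)})=(K_0,L_{f(0)})\in\G$, so
closability forces $f(0)=0$. Each $f\wedge y$ is then a Lipschitz
function on $[0,1]$ vanishing at $0$, and so belongs to $\HK$.
\end{example}

\section{Applications to the choice of kernel}

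\begin{problem*}
For which kernels $L$ is (C) valid for every $X$, every $K$ and every
Lipschitz map $f:X\to Y$?
\end{problem*}

Domains of closed operators are ranges of bounded operators; see
\cite{FW}. This suggests the next lemma, which shows that the Lipschitz
condition puts no further restriction on $\dom(T_f^*)$. We use one
standard fact \cite[Theorem 4.21]{SC}. If $\Phi$ maps $X$ into a Hilbert
space $\mathscr{E}$ and
$K(x,x')=\langle\Phi(x),\Phi(x')\rangle_{\mathscr{E}}$, then $\HK$
consists of the functions
$x\mapsto\langle w,\Phi(x)\rangle_{\mathscr{E}}$ with $w\in\mathscr{E}$.

\begin{lem}\label{lem:range}
Let $L$ be a p.d. kernel on $Y$, and let $A$ be a bounded selfadjoint
operator on $\HL$. There are a set $X$, a p.d. kernel $K$ on $X$, and a
Lipschitz map $f:X\to Y$ with constant $1$, such that
$\dom(T_f^*)=\ran A$.
\end{lem}

\begin{proof}
Put $X=Y\times\{1,-1\}$, $f(y,s)=y$ and $r_y=\sqrt{2L(y,y)}$. Let $K$ be
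the kernel given by
\[
\Phi(y,s)=(AL_y,\ s\,r_y\delta_y)\in\HL\oplus\ell^2(Y),
\]
where $\{\delta_y\}$ is the standard basis of $\ell^2(Y)$. For
$y\ne y'$,
\[
d_K\big((y,s),(y',s')\big)\ge r_y^2+r_{y'}^2
=2\|L_y\|_{\HL}^2+2\|L_{y'}\|_{\HL}^2\ge d_L(y,y').
\]
For $y=y'$ we have $d_L(y,y')=0$. So $f$ is Lipschitz with constant $1$.

The elements of $\HK$ are the functions
\[
(y,s)\longmapsto(Au)(y)+s\,r_ya_y,\qquad u\in\HL,\ a\in\ell^2(Y).
\]
If $\psi\circ f$ has this form, averaging over $s$ gives $\psi=Au$.
Conversely, $(Au)\circ f$ has this form with $a=0$. Now apply
Theorem~\ref{thm:main}(1).
\end{proof}

\begin{thm}\label{thm:sharp}
Let $L$ be a p.d. kernel on $Y$. Then \textup{(C)} holds for all $X$,
all $K$ and all Lipschitz $f:X\to Y$ if and only if $\dim\HL<\infty$.
\end{thm}

\begin{proof}
Suppose that $\dim\HL<\infty$ and $T_f$ is closable. The dense subspace
in Corollary~\ref{cor:fix}(1) is then all of $\HL$. It contains every
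$L_y$, which gives (C).

Suppose that $\dim\HL=\infty$, and pick $c\in Y$ with $L_c\ne0$. For any
orthonormal sequence $(u_n)_{n\ge1}$, the vector $\sum_n2^{-n/2}u_n$ has
norm one. After applying an orthogonal transformation to the sequence,
we may assume that
\[
L_c=\|L_c\|_{\HL}\sum_{n\ge1}2^{-n/2}u_n .
\]
Define $Au_n=2^{-n/2}u_n$, and $A=I$ on $\{u_n:n\ge1\}^\perp$. Then $A$
is bounded and selfadjoint, with dense range. If $Au=L_c$, then
$\langle u,u_n\rangle_{\HL}=\|L_c\|_{\HL}$ for all $n$, contrary to
Bessel's inequality. So $L_c\notin\ran A$.

Take $X$, $K$ and $f$ from Lemma~\ref{lem:range}. By
Theorem~\ref{thm:main}(1) and Corollary~\ref{cor:fix}(1), $T_f$ is
closable and $F_{f,c}\notin\HK$.
\end{proof}

\begin{thebibliography}{HSdS18}

\bibitem[Are61]{Are}
R.~Arens, \emph{Operational calculus of linear relations},
Pacific J. Math. \textbf{11} (1961), 9--23.

\bibitem[Aro50]{Aro}
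N.~Aronszajn, \emph{Theory of reproducing kernels},
Trans. Amer. Math. Soc. \textbf{68} (1950), 337--404.

\bibitem[FW71]{FW}
P.~A. Fillmore and J.~P. Williams, \emph{On operator ranges},
Advances in Math. \textbf{7} (1971), 254--281.

\bibitem[HSdS18]{HSS}
S.~Hassi, Z.~Sebesty\'en, and H.~de~Snoo, \emph{Lebesgue type
decompositions for linear relations and Ando's uniqueness criterion},
arXiv:1801.01392.

\bibitem[IIS22]{IIS}
M.~Ikeda, I.~Ishikawa, and C.~Schlosser, \emph{Koopman and
Perron--Frobenius operators on reproducing kernel Banach spaces},
arXiv:2203.12231.

\bibitem[JST23]{JST}
P.~E.~T. Jorgensen, M.-S. Song, and J.~Tian, \emph{Operator theory,
kernels, and feedforward neural networks}, arXiv:2301.01327. Journal
version: Complex Anal. Oper. Theory \textbf{19} (2025), no.~7,
Paper No.~179.

\bibitem[SC08]{SC}
I.~Steinwart and A.~Christmann, \emph{Support vector machines},
Springer, New York, 2008.

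\bibitem[SS15]{SS}
J.~Stochel and J.~B. Stochel, \emph{Composition operators on Hilbert
spaces of entire functions with analytic symbols}, arXiv:1503.03692.

\bibitem[vN32]{vN}
J.~von Neumann, \emph{\"Uber adjungierte Funktionaloperatoren},
Ann. of Math. (2) \textbf{33} (1932), 294--310.

\end{thebibliography}

\end{document}
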